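\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,framed}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\Ls}{{\cal L}}
\newcommand{\As}{{\cal A}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\kk}{{\sf k}}
\newcommand{\one}{{\bf 1}}
\newcommand{\Km}{K^{\rm mem}}
\newcommand{\Kn}{K^{\rm null}}

\begin{document}

\begin{center}
{\Large\bf $\omega$-stabilization of a multidimensional heat equation\\[0.5ex]
with memory beyond its limiting rate:\\[0.5ex]
a covering criterion and an exact path-length law}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
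\end{center}

\begin{center}
{\bf Abstract}\vspace{2mm}

\parbox{5.7in}{We study a heat equation with memory, driven by finitely many scalar inputs, on a bounded $C^2$ or convex domain in $\R^d$ with $d\geq2$. Its kernel is a positive combination of $N$ exponentials. With fixed actuators the decay rate cannot exceed a number $\omega_0$, where $-\omega_0$ is an accumulation point of the spectrum. We ask how the actuators must move in order to pass this limit. For point actuators on periodic H\"older continuous paths we prove that four properties are equivalent: the LQR cost with weight $e^{2\omega t}$ can be made finite for some $\omega>\omega_0$; every decay rate can be assigned by sampled state feedback; every state can be brought to rest in $N+1$ periods; the occupation measure of the paths dominates a positive multiple of Lebesgue measure. In particular, one input on a Hilbert curve suffices. Actuators given by functions which are bounded in $L^1$ never have the first property, however they move. We then consider actuators of arbitrary shape, which may be reshaped once per unit time and travel a distance $O(e^{\sigma t})$ by time $t$, where $\sigma>0$. For inputs of finite energy, we prove that the supremum of the rates $\omega$ for which the weighted state cost can be made finite is exactly $\omega_0+\sigma/(d-1)$. The main tool is a bound, polynomial in the degree, on the time which a space-filling path spends in a sublevel set of a polynomial.}
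\end{center}

\noindent{\bf Keywords}. Linear quadratic regulator problem, memory, moving actuator, null controllability, occupation measure, space-filling curve

\section{Introduction}\label{sec1}

Let $\Omega\subset\R^d$, $d\geq2$, be a bounded domain which is convex or has a $C^2$-boundary. This paper concerns the equation
\begin{align}
&y_t-\eta\Delta y-\int_0^t\kk(t-s)\Delta y(s)\dd s=\sum_{i=1}^m u_i(t)\,b_i(t)\quad\text{in }\Omega\times(0,\infty),\label{eq:pide}\\
&y=0\quad\text{on }\partial\Omega\times(0,\infty),\qquad y(0)=y^0\in L^2(\Omega).\label{eq:bc}
\end{align}
Here $\eta>0$ and $\kk(t)=\sum_{l=1}^Nc_le^{-\kappa_lt}$ with $N\geq1$, $c_l>0$ and $0\leq\kappa_1<\dots<\kappa_N$. The inputs $u_i(t)$ are real numbers and the actuators $b_i(t)$ are functions or measures on $\Omega$. We write $-\omega_0$ for the largest zero of $\eta+\hat\kk$, where $\hat\kk$ is the Laplace transform of $\kk$. For $\kk(t)=e^{-\kappa t}$ this gives $\omega_0=\kappa+\frac1\eta$. For that kernel and fixed $b_i\in L^2(\Omega)$, Sistla, Akram, Mitra and Natarajan \cite{SAMN} showed, under a rank condition, that every decay rate $\omega<\omega_0$ is achieved by a feedback computed from a finite-dimensional Riccati equation. They also observed that no bounded feedback gives a rate larger than $\omega_0$. Our objective is to find out what is needed to pass $\omega_0$ while keeping the number of inputs finite.

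The limit $\omega_0$ reflects a lack of null controllability, which is well documented for fixed controls \cite{GuIm,IvPa,ZhGa}. The same limit appears in the stabilization results of \cite{AkMi,SiNa}. The known remedy is a control region which moves and sweeps the domain. Null controllability was obtained in this way for viscoelasticity in \cite{CRZ} and for heat equations with memory in \cite{CZZ}; see also \cite{JhGe}. For a memory term of order zero, the measurable space-time sets which give two-sided observability estimates are characterized in \cite{WZZ} by the time they spend over each point. In these works the control is an arbitrary function on the moving region, so there are infinitely many inputs.

Much less is known for finitely many inputs. Moving point controls for the heat equation without memory are studied in \cite{CaZu,Kha}, and stabilization of parabolic equations by one moving actuator in \cite{AKR}. The result closest to ours is due to Martin, Rosier and Rouchon \cite{MRR}. They control the structurally damped wave equation, which corresponds to $\kk=1$, on the circle by one actuator moving at constant speed, for smooth data and up to mean values. Their method of moments is one-dimensional. We know of no published result on null controllability, or on stabilization beyond $\omega_0$, for \eqref{eq:pide}-\eqref{eq:bc} when $d\geq2$. That case turns out to be different: actuators moving at bounded speed cannot pass $\omega_0$ at all, see Theorem \ref{thm:main2}.

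We prove two main results. The first, Theorem \ref{thm:main1}, is about point actuators $b_i(t)=\delta_{\gamma_i(t)}$ on arbitrary H\"older continuous paths of period $P$. It shows that the outcome is decided by the covering condition
\begin{equation}\label{eq:cover}
\exists\,c>0:\qquad\sum_{i=1}^m\big|\{t\in[0,P]\mid\gamma_i(t)\in E\}\big|\geq c\,|E|\quad\text{for all Borel sets }E\subset\Omega.
\end{equation}
If \eqref{eq:cover} fails, then for each $\omega>\omega_0$ some initial state has infinite LQR cost. If it holds, then every state can be brought to rest at time $(N+1)P$, and every decay rate is achieved by the sum of an explicit feedback and a finite-dimensional LQR gain. Condition \eqref{eq:cover} is the analogue for points of the condition in \cite{WZZ}, and a single Hilbert curve satisfies it. Point actuators are forced by the problem: by Theorem \ref{thm:nec}, actuators of bounded mass which give a finite LQR cost beyond $\omega_0$ must have atoms.

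The second result, Theorem \ref{thm:main2}, is about actuators of arbitrary shape on paths of locally finite length. Here the input is only required to have finite energy, and the exponential weight is put on the state. If the distance travelled by time $t$ is $O(e^{\sigma t})$, then the supremum of the achievable rates is
$$\omega_0+\frac{\sigma}{d-1}.$$
Every smaller rate is achieved by one actuator which is the normalized indicator function of a shrinking cube. No finite number of actuators does better, whatever their shapes.

The main difficulty is that a Hilbert curve sees almost every point of $\Omega$ at only one instant per sweep. Its graph in space-time is no larger than a hypersurface, and solutions can vanish on hypersurfaces. So results for observation sets of positive measure \cite{AEWZ} or of small codimension \cite{BuMo} do not apply. We use instead that a continuous space-filling path cannot stay close to a hypersurface of moderate complexity. This appears in quantitative form in Proposition \ref{pr:poly} and in qualitative form in Proposition \ref{pr:baire}.

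Section \ref{sec2} states the two problems. Section \ref{sec3} contains the spectral analysis and the necessary condition. Null controllability is proved in Section \ref{sec4}, the feedback is constructed in Section \ref{sec5} and the path-length law is proved in Section \ref{sec6}. Section \ref{sec7} gives two examples, one with the exact minimal control time, and Section \ref{sec8} lists what remains open.

\medskip\noindent{\bf Notations and definitions}. We let $H=L^2(\Omega)$ and write $\|\cdot\|$ for the norm of $H$ and of its powers. Lebesgue measure is denoted by $|\cdot|$, and $\langle b,g\rangle=\int g\dd b$ for a measure $b$. Functions on $\Omega$ are extended by zero, so an actuator has no effect outside $\Omega$. The Dirichlet Laplacian $-\Delta$ has eigenvalues $0<\lambda_1\leq\lambda_2\leq\cdots$ and real orthonormal eigenfunctions $\psi_j$. We put $L=(-\Delta)^{-1}$ and write $g_j$ for the $j$-th Fourier coefficient of $g$. The Dirichlet heat kernel is dominated by the Gaussian kernel. It follows that $L$ is bounded on $L^\infty(\Omega)$ and that
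\begin{equation}\label{eq:sup}
\sup_\Omega|g|\leq C\|\Delta^dg\|\qquad\forall\,g\in D(\Delta^d).
\end{equation}
The positive constants $C$ and $c$ may change from line to line.

\section{Problem statement}\label{sec2}

The function $\hat\kk(s)=\sum_lc_l/(s+\kappa_l)$ decreases between its poles. Hence $\eta+\hat\kk$ has $N$ simple zeros $-\beta_l$, with $\kappa_1<\beta_1<\kappa_2<\dots<\kappa_N<\beta_N$ and $\omega_0=\beta_1$. Define the numbers $r_l$ by
\begin{equation}\label{eq:pf}
\frac{\eta}{\eta+\hat\kk(s)}=\prod_{l=1}^N\frac{s+\kappa_l}{s+\beta_l}=1-\sum_{l=1}^N\frac{r_l}{s+\beta_l}.
\end{equation}
Let $f=\sum_iu_ib_i$ and consider the system
\begin{equation}\label{eq:sys}
\dot y=\eta\Delta y+\sum_{l=1}^Nr_l(y-q_l)+f,\qquad\dot q_l=\beta_l(y-q_l)+f\quad(1\leq l\leq N).
\end{equation}
If $y(0)=q_1(0)=\dots=q_N(0)=y^0$, then $\hat y-\hat q_l=(s\hat y-y^0-\hat f)/(s+\beta_l)$, and \eqref{eq:pf} shows that $y$ solves \eqref{eq:pide}-\eqref{eq:bc}. For $N=1$ a similar splitting is used in \cite{CRZ}. With $w=(y,q_1,\dots,q_N)$ and $\one=(1,\dots,1)^\top$ we write \eqref{eq:sys} as $\dot w=Aw+\one f$. We use the spaces
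$$X=H^{N+1},\qquad X_*=H\times H^{-1}(\Omega)^N.$$
The operator $A$, with domain $D(\Delta)\times H^N$, is a bounded perturbation of ${\rm diag}(\eta\Delta,0,\dots,0)$. So it generates an analytic semigroup $\T$ on $X$. When $\kk(t)=e^{-\kappa t}$ we have $q_1=y-\eta\Delta z$ with $z=\kk*y$, and the norm of $X_*$ is equivalent to the norm of $(y,z)$ in the state space $L^2(\Omega)\times H_0^1(\Omega)$ of \cite{SAMN}.

An \emph{actuator} is a weakly measurable family $b(t)$, $t\geq0$, of signed Borel measures on $\Omega$ whose total variations are bounded in $t$. For $u\in L^2_{\rm loc}([0,\infty);\R^m)$ we define the solution through its Fourier coefficients:
\begin{equation}\label{eq:modal}
\dot w_j=A_jw_j+\one f_j,\qquad f_j(t)=\sum_iu_i(t)\langle b_i(t),\psi_j\rangle.
\end{equation}
The matrix $A_j$ is obtained from $A$ by replacing $\Delta$ with $-\lambda_j$. Norms of $w(t)$ are computed from these coefficients and may be infinite. If $w(T)=0$ and $u=0$ after time $T$, then $y(t)=0$ for all $t\geq T$, i.e. the system is at rest. The LQR cost for the rate $\omega$ is
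$$J_\omega(u,y^0)=\int_0^\infty e^{2\omega t}\big(\|y(t)\|^2+|u(t)|^2\big)\dd t.$$

\begin{framed}
\begin{problem}\label{prob1}
Let $\omega>\omega_0$. Decide for which actuators every $y^0\in H$ admits an input $u$ with $J_\omega(u,y^0)<\infty$, and for such actuators construct a feedback with decay rate larger than $\omega$.
\end{problem}
\end{framed}

We give a necessary condition for all actuators, and a complete solution under the following assumption.

\begin{framed}
\begin{assumption}\label{as:point}
For $1\leq i\leq m$ we have $b_i(t)=\delta_{\gamma_i(t)}$, where $\gamma_i:\R\to\R^d$ has period $P$ and is H\"older continuous with some exponent $\alpha\in(0,1]$.
\end{assumption}
\end{framed}

For the second problem let $\sigma>0$. An actuator $b_i$ belongs to the class $\As_\sigma$ if
\begin{equation}\label{eq:class}
\langle b_i(t),g\rangle=\int_{\R^d}g(x+\gamma_i(t))\dd b_{i,n}(x)\qquad\forall\,t\in[n,n+1),\quad n=0,1,2,\dots
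\end{equation}
Here the shapes $b_{i,n}$ are arbitrary signed measures of total variation at most one, and the length of the path $\gamma_i$ on $[0,t]$ is $O(e^{\sigma t})$. Length means total variation, so jumps are allowed and are counted.

\begin{framed}
\begin{problem}\label{prob2}
Find the supremum $\omega^*(\sigma)$ of all $\omega$ with the following property: there are finitely many actuators in $\As_\sigma$ such that every $y^0\in H$ admits an input $u\in L^2((0,\infty);\R^m)$ with
\begin{equation}\label{eq:statecost}
\int_0^\infty e^{2\omega t}\|w(t)\|_{X_*}^2\dd t<\infty.
\end{equation}
\end{problem}
\end{framed}

\section{Properties of the state operator $A$ and the actuators}\label{sec3}

In Section \ref{sec3.1} we split the adjoint dynamics into a fast and a slow part. In Section \ref{sec3.2} we show that, under \eqref{eq:cover}, point actuators with suitably weighted inputs keep the state in $X$. Section \ref{sec3.3} contains the necessary condition for Problem \ref{prob1}.

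\subsection{Spectral properties of $A$}\label{sec3.1}

An \emph{adjoint solution} is a function $\Psi(t)=\T^*(t)\Psi(0)=(p,v_1,\dots,v_N)$ with $\Psi(0)\in X$. Its \emph{output} is $\varphi=p+\sum_lv_l$. We have
\begin{equation}\label{eq:adj}
\dot p=\eta\Delta p+\sum_l(r_lp+\beta_lv_l),\qquad\dot v_l=-r_lp-\beta_lv_l,\qquad\dot\varphi=\eta\Delta p.
\end{equation}

\begin{framed}
\begin{proposition}\label{pr:spec}
There is an index $J_0$ such that the following hold.
\begin{enumerate}
\item[(a)] For $j\geq J_0$ the eigenvalues of $A_j$ are real and differ from every $-\beta_l$. One of them is $\mu_j=-\omega_0+\phi(1/\lambda_j)$, where $\phi$ is holomorphic near $0$ and $\phi(0)=0$. There is a bounded sequence of vectors $\zeta_j$ with $A_j^\top\zeta_j=\mu_j\zeta_j$ and $\one^\top\zeta_j=1$.
\item[(b)] $X=X^f\oplus X^s$, with bounded projections which commute with $\T^*$ and $L$. Adjoint solutions in $X^f$ satisfy $c\|\Psi(t)\|\leq\|\varphi(t)\|\leq C\|\Psi(t)\|$ and
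\begin{equation}\label{eq:fast}
\varphi(t)=\sum_{j\geq J_0}\varphi_j(0)e^{-\nu_jt}\psi_j,\qquad\tfrac12\eta\lambda_j\leq\nu_j\leq2\eta\lambda_j.
\end{equation}
On $X^s$ the operator $A^*$ is bounded and $\|p\|\leq C\|L\Psi\|$.
\item[(c)] If the output of an adjoint solution vanishes on $Q\times(0,\infty)$ for some cube $Q\subset\Omega$, then the solution is zero.
\end{enumerate}
\end{proposition}
\end{framed}

\begin{proof}
(a) Taking a Schur complement and using \eqref{eq:pf} we get
\begin{equation}\label{eq:det}
\det(sI-A_j)=s\prod_l(s+\kappa_l)+\eta\lambda_j\prod_l(s+\beta_l).
\end{equation}
The two terms have no common zero. So no $-\beta_l$ or $-\kappa_l$ is an eigenvalue, and the spectra of $A_j$ and $A_{j'}$ are disjoint when $\lambda_j\neq\lambda_{j'}$. Divide \eqref{eq:det} by $\lambda_j$. For large $j$ the implicit function theorem gives one real root near each $-\beta_l$, holomorphic in $1/\lambda_j$. From the trace, the remaining root is a real number $-\nu_j=-\eta\lambda_j+O(1)$.

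By \eqref{eq:adj}, an eigenvector of $A_j^\top$ for $\mu_j$ satisfies $\mu_j\varphi=-\eta\lambda_jp$ and $(\mu_j+\beta_l)v_l=-r_lp$. Hence $\varphi\neq0$ and we may take $\varphi=1$. Then $p,v_2,\dots,v_N$ are $O(1/\lambda_j)$, and so $v_1$ is bounded.

(b) Let $e_0$ be the first coordinate vector. Since $A_j^\top/(\eta\lambda_j)=-e_0e_0^\top+O(1/\lambda_j)$, the spectral projection $F_j$ of $A_j^\top$ for $-\nu_j$ has rank one and equals $e_0e_0^\top+O(1/\lambda_j)$. Put $F_j=0$ for $j<J_0$, and let $X^f$ and $X^s$ be the range and the kernel of $\bigoplus_jF_j$. For large $J_0$ the claims about $X^f$ follow. On $X^s$ we have $p_j=e_0^\top(e_0e_0^\top-F_j)\Psi_j$. Thus $|p_j|\leq C|\Psi_j|/\lambda_j$, which gives both claims about $X^s$.

(c) Let $\Sigma$ consist of the points $-\beta_l$ and the eigenvalues of all the $A_j$. It accumulates only at the points $-\beta_l$. For $s\notin\Sigma$, Cramer's rule and \eqref{eq:det} show that $(sI-A_j)^{-1}$ is bounded in $j$. So the resolvent set of $A^*$ is the connected set $\mathbb C\setminus\Sigma$. The restriction of $\one^\top(sI-A^*)^{-1}\Psi(0)$ to $Q$ vanishes for large real $s$, and hence on $\mathbb C\setminus\Sigma$.

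Multiply it by $e^{st}$ and integrate around the spectrum of $A_j$. This shows that the component of $\varphi(t)$ in the eigenspace of $\lambda_j$ vanishes on $Q$. Eigenfunctions are real analytic in $\Omega$, so $\varphi=0$. Now \eqref{eq:adj} gives $p=0$ and $\sum_le^{-\beta_lt}v_l(0)=0$. Hence $\Psi=0$.
\end{proof}

\subsection{Admissible inputs for point actuators}\label{sec3.2}

Suppose that Assumption \ref{as:point} and \eqref{eq:cover} hold. The left side of \eqref{eq:cover} defines the \emph{occupation measure} on $\Omega$. Lebesgue measure has a Borel density $\vartheta$ with respect to it, with $0\leq\vartheta\leq1/c$. The weights $\theta_i(t)=\vartheta(\gamma_i(t))$ are bounded and $P$-periodic, vanish when $\gamma_i(t)\notin\Omega$, and satisfy
\begin{equation}\label{eq:theta}
\sum_i\int_s^{s+P}g(\gamma_i(t))\theta_i(t)\dd t=\int_\Omega g\dd x\qquad\forall\,g\in L^1(\Omega),\quad\forall\,s\in\R.
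\end{equation}
For an interval $I$ and a function $F(x,t)$ let
$$[F]_I^2=\sum_i\int_I|F(\gamma_i(t),t)|^2\theta_i(t)\dd t.$$
From \eqref{eq:theta} we get
\begin{equation}\label{eq:trace}
[F]_I^2\leq\Big(1+\frac{|I|}P\Big)\int_\Omega\sup_{t\in I}|F(x,t)|^2\dd x.
\end{equation}
A real analytic $H$-valued function of $t$, such as $\varphi$ on $(0,\infty)$, has a version which is analytic in $t$ for almost every $x$. It is obtained by summing the local power series pointwise. We always use such a version, and by \eqref{eq:theta} the number $[\varphi]_I$ does not depend on its choice.

Let $U_T$ be the Hilbert space of inputs on $(0,T)$ such that $u_i=0$ where $\theta_i=0$ and $\|u\|_{U_T}^2=\sum_i\int_0^Tu_i^2/\theta_i\dd t<\infty$. It is continuously embedded in $L^2((0,T);\R^m)$. By \eqref{eq:theta} and the Cauchy-Schwarz inequality, every bounded scalar function $a$ satisfies
\begin{equation}\label{eq:intf}
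\Big\|\int_0^Ta(t)f(t)\dd t\Big\|\leq C_T\|a\|_{L^\infty}\|u\|_{U_T}.
\end{equation}

\begin{framed}
\begin{proposition}\label{pr:adm}
Let Assumption \ref{as:point} and \eqref{eq:cover} hold and let $T>0$. Then
\begin{equation}\label{eq:adm}
[\varphi]_{(s,s+T)}\leq C_T\|\Psi(s)\|
\end{equation}
for all adjoint solutions and all $s\geq0$. For $w(0)\in X$ and $u\in U_T$ we have
\begin{equation}\label{eq:wp}
\sup_{0\leq t\leq T}\|w(t)\|+\sum_l\|\Delta Y_l\|\leq C_T\big(\|w(0)\|+\|u\|_{U_T}\big),\qquad Y_l=\int_0^Te^{\beta_lt}y(t)\dd t.
\end{equation}
\end{proposition}
\end{framed}

\begin{proof}
Let ${\cal M}$ be the Hardy-Littlewood maximal operator and $g=\sum_l(r_lp+\beta_lv_l)$. Duhamel's formula and the Gaussian bound give, almost everywhere in $\Omega$,
$$\sup_{0<t\leq T}|p(t)|\leq{\cal M}p(0)+\int_0^T{\cal M}g(s)\dd s,\qquad\sup_{0<t\leq T}|v_l(t)|\leq|v_l(0)|+\int_0^T|\dot v_l(s)|\dd s.$$
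Since ${\cal M}$ is bounded on $L^2$, we get $\|\sup_{0<t\leq T}|\varphi(t)|\|\leq C_T\|\Psi(0)\|$. Together with \eqref{eq:trace} this proves \eqref{eq:adm}.

If $\Psi(0)$ has finitely many modes, then \eqref{eq:modal} gives
\begin{equation}\label{eq:dual}
\langle w(t),\Psi(0)\rangle=\langle w(0),\Psi(t)\rangle+\sum_i\int_0^tu_i(s)\varphi(\gamma_i(s),t-s)\dd s.
\end{equation}
The maximal estimate and \eqref{eq:trace} bound the right side, which yields the bound on $w(t)$. Finally, multiply the first equation in \eqref{eq:sys} by $e^{\beta_lt}$ and integrate over $(0,T)$. By \eqref{eq:intf} and the bound on $w(t)$, every term other than $\eta\Delta Y_l$ is bounded in $H$.
\end{proof}

For later use we note that the second equation in \eqref{eq:sys} gives
\begin{equation}\label{eq:qT}
e^{\beta_lT}q_l(T)=q_l(0)+\beta_lY_l+\int_0^Te^{\beta_lt}f(t)\dd t.
\end{equation}

\subsection{A necessary condition for $\omega>\omega_0$}\label{sec3.3}

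In this subsection the actuators are arbitrary. Given $\epsilon>0$, choose $\rho>0$ such that $\phi$ is holomorphic with $|\phi(z)|\leq\epsilon$ on a neighbourhood of $|z|\leq\rho$. Then choose $J\geq J_0$ with $1/\lambda_J\leq\rho/2$. For $g\in C_c^\infty(\Omega)$ define
$$g^>=\sum_{j\geq J}g_j\psi_j,\qquad M_tg=\sum_{j\geq J}e^{-(\mu_j+\omega_0)t}g_j\psi_j.$$
By \eqref{eq:sup} these series converge uniformly. Write $e^{-t\phi(z)}=\sum_ka_k(t)z^k$. Then $a_0=1$ and $|a_k(t)|\leq e^{\epsilon t}\rho^{-k}$. For an integer $K\geq d$, the operator $M_t-\sum_{k<K}a_k(t)L^k$ therefore multiplies the $j$-th coefficient by a number of modulus at most $C_Ke^{\epsilon t}\lambda_j^{-K}$. This also holds for the finitely many $j<J$. So \eqref{eq:sup} gives
\begin{equation}\label{eq:Mt}
\sup_\Omega\Big|M_tg-\sum_{k<K}a_k(t)L^kg\Big|\leq C_Ke^{\epsilon t}\|L^{K-d}g\|\qquad\forall\,t\geq0.
\end{equation}

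\begin{framed}
\begin{theorem}\label{thm:nec}
Let $b_1,\dots,b_m$ be actuators and let $\omega>\omega_0$. Suppose that every $y^0\in H$ admits an input such that $e^{\omega t}u$ and all the functions $e^{\omega t}y_j$ are square integrable on $(0,\infty)$. Then there is a constant $C$ such that, for all real $\chi\in C_c^\infty(\Omega)$,
\begin{equation}\label{eq:atoms}
\int_\Omega\chi^2\dd x\leq C\sum_i\int_0^\infty e^{-2(\omega-\omega_0)t}\sum_{x\in\Omega}\chi(x)^2\,\big|b_i(t)(\{x\})\big|^2\dd t.
\end{equation}
In particular, the hypothesis fails if all the $b_i(t)$ are functions. Under Assumption \ref{as:point} it implies \eqref{eq:cover}.
\end{theorem}
\end{framed}

\begin{proof}
Take $\epsilon<\omega-\omega_0$. The transforms $\hat y_j$ and $\hat f_j$ are holomorphic for ${\rm Re}\,s>-\omega$, and $(s+\lambda_j(\eta+\hat\kk(s)))\hat y_j(s)=y_j^0+\hat f_j(s)$. By \eqref{eq:pf} and \eqref{eq:det}, the factor on the left vanishes at $\mu_j$. Hence
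\begin{equation}\label{eq:moment}
y_j^0=-\int_0^\infty e^{-\mu_jt}f_j(t)\dd t\qquad\forall\,j\geq J.
\end{equation}
The pairs $(y^0,e^{\omega t}u)$ which satisfy \eqref{eq:moment} form a closed subspace of $H\times L^2$, and it projects onto $H$. By the open mapping theorem, \eqref{eq:moment} can be solved with $\|e^{\omega t}u\|_{L^2}\leq C\|y^0\|$. Take $y^0=g^>$, multiply \eqref{eq:moment} by $g_j$ and sum over $j$. The Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:necobs}
\|g^>\|^2\leq C\sum_i\int_0^\infty e^{-2(\omega-\omega_0)t}|\langle b_i(t),M_tg\rangle|^2\dd t.
\end{equation}
Splitting into real and imaginary parts extends this to complex $g$.

Let $g=\chi(x)e^{{\rm i}\xi\cdot x}$ with $\xi\in\R^d$ and $|\xi|\to\infty$. Then $g\to0$ weakly, so $\|g^>\|\to\|\chi\|$. Applying $L$ to $-\Delta g=|\xi|^2g+O(|\xi|)$ shows that $\|Lg\|_{L^\infty}=O(1/|\xi|)$. So \eqref{eq:Mt} with $K=d+1$ gives $\sup|M_tg-g|\leq Ce^{\epsilon t}/|\xi|$, and \eqref{eq:necobs} becomes
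$$\|\chi\|^2\leq C\sum_i\int_0^\infty e^{-2(\omega-\omega_0)t}\big|\langle b_i(t),\chi e^{{\rm i}\xi\cdot x}\rangle\big|^2\dd t+o(1).$$
Average over $|\xi|\leq R$ and let $R\to\infty$. By Wiener's lemma, the mean of the squared modulus of the Fourier transform of a finite measure tends to the sum of the squared masses of its atoms. Dominated convergence gives \eqref{eq:atoms}.

Under Assumption \ref{as:point}, the right side of \eqref{eq:atoms} is at most a constant times the integral of $\chi^2$ against the occupation measure. Now \eqref{eq:cover} follows from the regularity of finite Borel measures.
\end{proof}

\section{Null controllability}\label{sec4}

Throughout this section Assumption \ref{as:point} and \eqref{eq:cover} hold. In Section \ref{sec4.1} we estimate the time which a path spends in a sublevel set of a polynomial. We use this in Section \ref{sec4.2} to observe the fast modes, and we add the slow modes in Section \ref{sec4.3}.

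\subsection{Sublevel sets of polynomials along a path}\label{sec4.1}

Fix $i$, write $\gamma=\gamma_i$ and let $\Theta$ be the measure $\theta_i(t)\dd t$. We use the following consequence of effective quantifier elimination \cite[Theorem 14.16]{BPR}.
\begin{itemize}
\item[(QE)] Let a subset of $\R$ be defined by a first-order formula involving a bounded number of variables and a bounded number of real polynomials of degree at most $n$, where $n\geq2$. Then it is a union of at most $n^C$ points and intervals, where $C$ depends only on these bounds.
\end{itemize}

\begin{framed}
\begin{proposition}\label{pr:poly}
There is a constant $C$ with the following property. Let $Q\subset\Omega$ be a closed cube of side at most $1$ and let $I$ be a compact interval with $|I|\leq\min\{1,P\}$. Let $F$ be a real polynomial on $\R^{d+1}$ of degree at most $n$, $n\geq2$, and let $S=\{(x,t)\in Q\times I\mid F(x,t)\leq0\}$. Then
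$$\Theta\big(\{t\mid(\gamma(t),t)\in S\}\big)\leq Cn^C|S|^{\alpha/4}.$$
\end{proposition}
\end{framed}

\begin{proof}
We may assume that $0$ is a regular value of $F$. Otherwise we apply the result to $F-\epsilon$ for regular values $\epsilon\downarrow0$. Let $\delta\in(0,1]$ and $s>0$. Call a zero $(x,t)\in Q\times I$ of $F$ \emph{flat} if $|\nabla_xF|\leq s|F_t|$ there, and \emph{steep} otherwise.

\smallskip\noindent{\bf Step 1.} Let $Q_1$ be the set of $x\in Q$ for which $\{t\mid(x,t)\in S\}$ has measure at least $\delta$. Then $|Q_1|\leq|S|/\delta$. Suppose that $(x,t)\in S$ with $x=\gamma(t)\notin Q_1$ and $t+\delta\in I$. Then $F(x,t')=0$ for some $t'\in[t,t+\delta]$, and by H\"older continuity $|x-\gamma(t')|\leq R:=C\delta^\alpha$. So either $t\in W-[0,\delta]$ or $\gamma(t)\in E$, where
\begin{align*}
W&=\{t'\mid(x,t')\text{ is a flat zero for some }x\},\\
E&=\{x\mid(x,t')\text{ is a steep zero for some }t'\text{ with }|x-\gamma(t')|\leq R\}.
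\end{align*}
Using \eqref{eq:theta} and the boundedness of $\theta_i$ we get
\begin{equation}\label{eq:split}
\Theta\big(\{t\mid(\gamma(t),t)\in S\}\big)\leq\frac{|S|}\delta+C\delta+C\big|W-[0,\delta]\big|+|E|.
\end{equation}

\noindent{\bf Step 2.} We estimate $W$ by the curve selection argument behind Yomdin's quantitative Sard theorem \cite{Yom}. The flat zeros form a compact set, and $F_t\neq0$ on it because $0$ is a regular value. For $t\in W$ let $\xi(t)$ be the lexicographically smallest $x$ for which $(x,t)$ is a flat zero. The map $\xi$ is semialgebraic, so it is $C^1$ outside a finite set. Differentiating $F(\xi(t),t)=0$ gives $|F_t|\leq s|F_t||\dot\xi|$, and so $|\dot\xi|\geq1/s$.

By (QE), $W$ and each level set $\{t\in W\mid\xi_k(t)=a\}$ are unions of at most $n^C$ points and intervals. A level set contains an interval for at most countably many $a$. The area formula therefore gives $\int_W|\dot\xi_k|\dd t\leq n^C$ for each coordinate $k$. Hence $|W|\leq dsn^C$ and
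$$\big|W-[0,\delta]\big|\leq n^C(ds+\delta).$$

\noindent{\bf Step 3.} At a steep zero, $\sqrt d\,|F_{x_k}|>s|F_t|$ for some $k$. Let $E_k$ be the corresponding part of $E$; it is $\sigma$-compact. We treat $k=1$ and write $x=(x_1,x')$ and $\gamma=(\gamma^1,\gamma')$, where $x',\gamma'\in\R^{d-1}$. For fixed $x'$, the set
$$\{(x_1,t)\mid F=0,\ \sqrt d\,|F_{x_1}|>s|F_t|\}$$
is locally a graph $x_1=g(t)$ with $|\dot g|\leq\sqrt d/s$, and it has at most $n$ points over each $t$. So the slice of $E_1$ at $x'$ has measure at most
$$\frac{n\sqrt d}s\,\big|\{t\in I\mid|x'-\gamma'(t)|\leq R\}\big|.$$
Integrating over $x'$ gives $|E_1|\leq n\sqrt d\,(2R)^{d-1}/s$. Since $d\geq2$, we obtain $|E|\leq Cn\delta^\alpha/s$.

Insert these bounds in \eqref{eq:split} and take $s=\delta^{\alpha/2}$ and $\delta=|S|^{1/2}$. If $|S|=0$, let $\delta\to0$ instead.
\end{proof}

\subsection{Observability of the fast modes}\label{sec4.2}

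Let $H_\Lambda$ be the span of the $\psi_j$ with $\lambda_j\leq\Lambda$. We need two known results.
\begin{itemize}
\item[(LR)] For each cube $Q\subset\Omega$ there is a $C$ such that $\|g\|\leq e^{C\sqrt\Lambda}\|g\|_{L^2(Q)}$ for all $\Lambda\geq1$ and $g\in H_\Lambda$. This is the spectral inequality of Lebeau and Robbiano \cite{LeRo}. It is proved for a class containing the $C^2$ and the convex domains in \cite{AEWZ}.
\item[(K)] Let $G$ be holomorphic for $|z|<5$, with $|G(0)|\geq1$ and $|G|\leq e^M$, where $M\geq1$. Then $|\{z\in[0,1]\mid|G(z)|\leq\epsilon\}|\leq C\epsilon^{c/M}$ for all $\epsilon>0$, with absolute constants $C$ and $c$ \cite[Lemma 1]{Kov}.
\end{itemize}

\begin{framed}
\begin{proposition}\label{pr:fast}
Let $T_1>0$ be such that $\int_0^{T_1}\theta_i\dd t>0$ for some $i$. Then there is a $C$ such that $\|\Psi(T_1)\|\leq C[\varphi]_{(0,T_1)}$ for all adjoint solutions in $X^f$.
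\end{proposition}
\end{framed}

\begin{proof}
We use $\gamma$ and $\Theta$ for this $i$. Let $t_0\in(0,T_1)$ be a Lebesgue point of $\theta_i$ with $\theta_i(t_0)>0$. Then $x_0=\gamma(t_0)$ lies in $\Omega$.

\smallskip\noindent{\bf Step 1.} For $g\in H_\Lambda$, the function $\sum_jg_j\cosh(\sqrt{\lambda_j}\,\tau)\psi_j(x)$ is harmonic in $\Omega\times(-1,1)$ and has $L^2$-norm at most $2e^{\sqrt\Lambda}\|g\|$. Hence $g$ extends holomorphically to a polydisc with centre $x_0$ and a fixed small radius $\rho\leq1$, where it is bounded by $Ce^{\sqrt\Lambda}\|g\|$. Let $Q\subset\Omega$ be the closed cube with centre $x_0$ and half-side $\rho/12$.

Let $g\neq0$ and let $x_*$ be a maximum point of $|g|$ in $Q$. By (LR), $|g(x_*)|\geq e^{-C\sqrt\Lambda}\|g\|$. For $x\in\partial Q$ apply (K) to $G(z)=g(x_*+z(x-x_*))/g(x_*)$, with $M=C\sqrt\Lambda$. Integration in polar coordinates around $x_*$ gives
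\begin{equation}\label{eq:sublevel}
\big|\{x\in Q\mid|g(x)|\leq\epsilon\|g\|\}\big|\leq C\epsilon^{c/\sqrt\Lambda}\qquad\forall\,\epsilon>0.
\end{equation}

\noindent{\bf Step 2.} We claim the following for all large $\Lambda$. If $I=[s,s+1/\Lambda]$ satisfies $\gamma(I)\subset Q$ and $\Theta(I)\geq\Lambda^{-2}$, and if $\varphi$ in \eqref{eq:fast} takes values in $H_\Lambda$, then
\begin{equation}\label{eq:low}
\|\varphi(s)\|\leq e^{2\Lambda^{2/3}}[\varphi]_I.
\end{equation}
Normalize $\|\varphi(s)\|=1$ and put $\epsilon=e^{-\Lambda^{2/3}}$. Then $\|\varphi(t)\|\geq e^{-2\eta}$ on $I$, and $\|\varphi(t)\|\leq e^{24\eta}$ for complex $t$ with $|t-s|\leq12/\Lambda$. By Step 1 and Cauchy's estimates, the Taylor polynomial $F_0$ of $\varphi$ at $(x_0,s)$ of degree $\lceil\Lambda\rceil$ satisfies
$$|\varphi-F_0|\leq Ce^{\sqrt\Lambda}12^{-\Lambda}\leq\epsilon\quad\text{on }Q\times I.$$
So, within $Q\times I$, the set $S=\{F_0^2\leq4\epsilon^2\}$ contains $\{|\varphi|\leq\epsilon\}$ and is contained in $\{|\varphi|\leq3\epsilon\}$. From \eqref{eq:sublevel} we get $|S|\leq Ce^{-c\Lambda^{1/6}}$. Proposition \ref{pr:poly} now gives
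$$\Theta\big(\{t\in I\mid|\varphi(\gamma(t),t)|\leq\epsilon\}\big)\leq C\Lambda^Ce^{-c\Lambda^{1/6}}\leq\tfrac12\Lambda^{-2}.$$
Thus $[\varphi]_I^2\geq\frac12\Lambda^{-2}\epsilon^2\geq\epsilon^4$, which is \eqref{eq:low}.

\smallskip\noindent{\bf Step 3.} We conclude with a telescoping argument at the point $t_0$, as in \cite{PhWa,AEWZ}. For large $k$ let $t_k=t_0+2^{-k}$ and $\Lambda_k=64^k$. The interval $[t_k-2^{-k-2},t_k]$ lies in $(0,T_1)$, is mapped into $Q$ by $\gamma$, and the mean of $\theta_i$ on it is at least $\theta_i(t_0)/2$. Divide it into intervals of length $1/\Lambda_k$. One of them, $I_k=[s_k,s_k+1/\Lambda_k]$, has $\Theta(I_k)\geq\Lambda_k^{-2}$.

Let $\varphi^{\rm hi}$ be the part of $\varphi$ orthogonal to $H_{\Lambda_k}$. Since $s_k-t_{k+1}\geq2^{-k-2}$, we get from \eqref{eq:fast} and \eqref{eq:adm} that
$$[\varphi^{\rm hi}]_{I_k}+\|\varphi^{\rm hi}(s_k)\|\leq Ce^{-\eta32^k/8}\|\varphi(t_{k+1})\|.$$
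Applying \eqref{eq:low} to $\varphi-\varphi^{\rm hi}$ gives
$$\|\varphi(t_k)\|\leq\|\varphi(s_k)\|\leq e^{2\cdot16^k}\Big([\varphi]_{(0,T_1)}+Ce^{-\eta32^k/8}\|\varphi(t_{k+1})\|\Big).$$
So the numbers $m_k=e^{-3\cdot16^k}\|\varphi(t_k)\|$ satisfy $m_k\leq e^{-16^k}[\varphi]_{(0,T_1)}+m_{k+1}$ for $k\geq k_0$, where $k_0$ does not depend on $\varphi$. They tend to zero. Summing over $k\geq k_0$ gives $\|\varphi(T_1)\|\leq\|\varphi(t_{k_0})\|\leq C[\varphi]_{(0,T_1)}$.
\end{proof}

\subsection{Observability of the full state}\label{sec4.3}

We say that an interval $I$ \emph{fills} a cube $Q\subset\Omega$ if $\sum_i\int_I1_E(\gamma_i(t))\theta_i(t)\dd t>0$ for every Borel set $E\subset Q$ with $|E|>0$. By \eqref{eq:theta}, a full period fills every cube.

\begin{framed}
\begin{proposition}\label{pr:baire}
Let the compact interval $I$ fill the cube $Q$. Let $F$ be real analytic on an open interval containing $I$, with values in $H^1(Q)$. If $[F]_I=0$, then $F=0$.
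\end{proposition}
\end{framed}

\begin{proof}
Write $Q=Q^1\times Q'$, where $Q^1$ is an interval, and let $\gamma_i'$ consist of the last $d-1$ coordinates of $\gamma_i$. Locally $F=\sum_kF_k(t-t_1)^k$ with $\sum_k\|F_k\|_{H^1(Q)}\rho^k<\infty$ for some $\rho>0$. For almost every $x'\in Q'$ the corresponding sum of $H^1(Q^1)$-norms is finite. So there is a version of $F$ for which almost every $x'$ has the first of the following properties.
\begin{enumerate}
\item[(1)] $F(x_1,x',t)$ is analytic in $t$, and all $\partial_t^kF(x_1,x',t)$ are continuous in $(x_1,t)$.
\item[(2)] No $\gamma_i'$ is identically equal to $x'$ on a nondegenerate interval.
\item[(3)] For every $x_1\in Q^1$ there are $i$ and $t\in I$ with $\gamma_i(t)=(x_1,x')$ and $F(x_1,x',t)=0$.
\end{enumerate}
Property (2) fails for at most countably many $x'$. For (3), choose $\sigma$-compact sets $I_i\subset I$ of full measure for $\theta_i\dd t$ on which $F(\gamma_i(t),t)=0$. Since $I$ fills $Q$, the set $Q\setminus\bigcup_i\gamma_i(I_i)$ is null. So for almost every $x'$ the condition in (3) holds for almost every $x_1$. By (1) and the compactness of $I$ it then holds for every $x_1$.

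Fix $x'$ with these three properties and suppose that $F(\cdot,x',\cdot)\not\equiv0$. Then $F(x_1,x',\cdot)\not\equiv0$ for all $x_1$ in some open interval $O$. Every zero $(x_1,t)$ with $x_1\in O$ has finite order in $t$, so it lies in one of the sets $\{\partial_t^{k-1}F=0,\ \partial_t^kF\neq0\}$. By the implicit function theorem, these sets are covered by countably many graphs $t=\tau(x_1)$ of continuous functions on compact intervals.

By (3), $O$ is covered by the countably many closed sets $\{x_1\mid\gamma_i(\tau(x_1))=(x_1,x')\}$. By Baire's theorem one of them contains a nondegenerate interval. On that interval $\tau$ is continuous and injective. So its range is a nondegenerate interval on which $\gamma_i'=x'$. This contradicts (2).
\end{proof}

\begin{framed}
\begin{theorem}\label{thm:null}
Let Assumption \ref{as:point} and \eqref{eq:cover} hold. Let $T'\in(0,P]$ be such that $[0,T']$ fills some cube; $T'=P$ is always allowed. Put $T=NP+T'$. Then there is an operator $\Kn\in\Ls(X,U_T)$ such that, for every $w(0)\in X$, the input $u=\Kn w(0)$ gives $w(T)=0$.
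\end{theorem}
\end{framed}

\begin{proof}
The reversed paths $\gamma_i(T-t)=\gamma_i(T'-t)$, with the reversed weights, satisfy the same hypotheses. By \eqref{eq:dual} and Douglas's factorization lemma \cite{Dou}, it therefore suffices to prove $\|\Psi(T)\|\leq C[\varphi]_{(0,T)}$ for all adjoint solutions.

Let $t_*\in[0,T')$ be the largest time such that all $\theta_i$ vanish almost everywhere on $[0,t_*]$. Choose a closed cube $Q$ which is filled by $[0,T']$ and contains none of the points $\gamma_i(t_*)$. Choose $t_*<T_1<T_2<T'$ such that no path meets $Q$ during $[t_*,T_2]$. Then $I=[T_2,T']$ fills $Q$, and Proposition \ref{pr:fast} applies to $T_1$.

\smallskip\noindent{\bf Step 1.} Let $\Psi$ be an adjoint solution in $X^s$. By \eqref{eq:adj},
$$\varphi(t)=\varphi^0(t)+p(t)-\sum_lr_l\int_0^te^{-\beta_l(t-s)}p(s)\dd s,\qquad\varphi^0(t)=\sum_le^{-\beta_lt}v_l(0).$$
Proposition \ref{pr:spec}(b), applied to $\Psi$ and $A^*\Psi$, gives $\|p(t)\|+\|\dot p(t)\|\leq C\|L\Psi(0)\|$ on $[0,T]$. Hence $[\varphi-\varphi^0]_{(0,T)}\leq C\|L\Psi(0)\|$ by \eqref{eq:trace}. The Vandermonde matrix $(e^{-\beta_lkP})$, $0\leq k<N$, $1\leq l\leq N$, is invertible. So periodicity and \eqref{eq:theta} give
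$$[\varphi^0]^2_{(T_2,T_2+NP)}=\sum_i\int_{T_2}^{T_2+P}\sum_{k=0}^{N-1}\Big|\sum_le^{-\beta_l(t+kP)}v_l(\gamma_i(t),0)\Big|^2\theta_i(t)\dd t\geq c\sum_l\|v_l(0)\|^2.$$
We conclude that, on $X^s$,
\begin{equation}\label{eq:slow}
\|\Psi(0)\|\leq C\big([\varphi]_{(T_2,T)}+\|L\Psi(0)\|\big).
\end{equation}

\noindent{\bf Step 2.} Now let $\Psi=\Psi^f+\Psi^s$ be arbitrary. By \eqref{eq:adm} and \eqref{eq:fast},
$$[\varphi^f]_{(T_2,T)}\leq C\|\Psi^f(T_2)\|\leq C\|L\Psi(T_1)\|.$$
Since $A^*$ is bounded on $X^s$ and commutes with $L$, we also have $\|L\Psi^s(0)\|\leq C\|L\Psi(T_1)\|$. So \eqref{eq:slow} gives $\|\Psi^s(0)\|\leq C([\varphi]_{(0,T)}+\|L\Psi(T_1)\|)$. Next, Proposition \ref{pr:fast} and \eqref{eq:adm} give $\|\Psi^f(T_1)\|\leq C([\varphi]_{(0,T)}+\|\Psi^s(0)\|)$. Altogether,
\begin{equation}\label{eq:weak}
\|\Psi(T_1)\|\leq C\big([\varphi]_{(0,T)}+\|L\Psi(T_1)\|\big).
\end{equation}

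\noindent{\bf Step 3.} It remains to remove the last term in \eqref{eq:weak}. If this is impossible, there are solutions with $\|\Psi^n(T_1)\|=1$ and $[\varphi^n]_{(0,T)}\to0$. Pass to a weak limit of $\Psi^n(T_1)$. Since $L$ is compact, \eqref{eq:weak} shows that the limit is not zero. By \eqref{eq:adm} we obtain a solution $\Psi$ on $[T_1,\infty)$ with $\Psi(T_1)\neq0$ and $[\varphi]_{(T_1,T)}=0$.

Let $\pi(z)=\prod_l(z-e^{-\beta_lP})=\sum_{k=0}^N\pi_kz^k$ and $\tilde\Psi(t)=\sum_k\pi_k\Psi(t+kP)$. This is again a solution, and $[\tilde\varphi]_I=0$ by periodicity. It is also smoother than $\Psi$. Indeed, $p$ is analytic on $(T_1,\infty)$ with values in $D(\Delta)$, and so is
$$v_l(t+P)-e^{-\beta_lP}v_l(t)=-r_l\int_0^Pe^{-\beta_l(P-s)}p(t+s)\dd s.$$
Hence $\tilde\varphi$ is analytic with values in $H_0^1(\Omega)$. By Proposition \ref{pr:baire} it vanishes on $Q\times(T_1,\infty)$, and by Proposition \ref{pr:spec}(c) we have $\tilde\Psi=0$.

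This means that $\pi(e^{PA_j^\top})\Psi_j(T_1)=0$ for all $j$. By Proposition \ref{pr:spec}(a) the matrix is invertible for $j\geq J_0$. So $\Psi$ has finitely many modes, and $\varphi$ itself is analytic with values in $H_0^1(\Omega)$. The same two propositions now give $\Psi=0$, which is a contradiction.
\end{proof}

\begin{remark}
Treating a parabolic and a non-parabolic branch separately, and then removing a compact term, is a known strategy; see \cite{LeZu,BKL}. In those works the control acts on an open set, where parabolic observability and unique continuation are available. Propositions \ref{pr:poly} and \ref{pr:baire} supply these two ingredients on the graph of a path. Both use $d\geq2$. Both are false for $d=1$, where the graph of a path which covers an interval can be a straight line.
\end{remark}

\section{LQR controller design}\label{sec5}

Let Assumption \ref{as:point} and \eqref{eq:cover} hold, and put $T=(N+1)P$. By Proposition \ref{pr:adm} we can write $w(T)=\T(T)w(0)+Gu$ with $G\in\Ls(U_T,X)$. We look for a sampled feedback
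\begin{equation}\label{eq:feedback}
u(kT+t)=\big(K_\omega w(kT)\big)(t)\qquad\forall\,t\in(0,T),\quad k=0,1,2,\dots
\end{equation}
A finite-rank gain cannot move the essential spectrum of $\T(T)$. So we first apply an explicit feedback which reads the variables $q_l$ along the paths and cancels them.

Define the numbers $\xi_{kl}$ by the Vandermonde system $\sum_{k=0}^{N-1}e^{\beta_{l'}kP}\xi_{kl}=\delta_{ll'}$. For $w=(y,q_1,\dots,q_N)\in X$ define $u=\Km w$ by
\begin{equation}\label{eq:Kmem}
u_i(kP+t)=-\theta_i(t)\sum_l\xi_{kl}e^{-\beta_lt}q_l(\gamma_i(t))\qquad\forall\,t\in[0,P),\quad0\leq k<N,
\end{equation}
and $u=0$ on $[NP,T]$. By \eqref{eq:theta}, $\Km\in\Ls(X,U_T)$ and the corresponding source $f$ satisfies
\begin{equation}\label{eq:cancel}
\int_0^Te^{\beta_lt}f(t)\dd t=-q_l\qquad(1\leq l\leq N).
\end{equation}

What remains can be handled by early lumping, as in \cite{BaKu,SAMN}. Fix $\omega>0$ and let
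$$\Phi=e^{\omega T}\big(\T(T)+G\Km\big),\qquad\Gamma=e^{\omega T}G.$$
Let $S_n$ be orthogonal projections onto finite-dimensional subspaces $X_n\subset X$, with $S_n\to I$ strongly. Put $\Phi_n=S_n\Phi|_{X_n}$ and $\Gamma_n=S_n\Gamma$. Consider minimizing $\sum_{k\geq0}(\|x_k\|^2+\|u_k\|_{U_T}^2)$ subject to $x_{k+1}=\Phi_nx_k+\Gamma_nu_k$. Only inputs in the finite-dimensional range of $\Gamma_n^*$ matter. The Riccati equation on $X_n$ and the optimal gain for this problem are
\begin{equation}\label{eq:dare}
\Pi_n=I+\Phi_n^*\big(\Pi_n^{-1}+\Gamma_n\Gamma_n^*\big)^{-1}\Phi_n,\qquad K_n=-\Gamma_n^*\big(\Pi_n^{-1}+\Gamma_n\Gamma_n^*\big)^{-1}\Phi_n.
\end{equation}

\begin{framed}
\begin{proposition}\label{pr:lqr}
For each $n$, the Riccati equation in \eqref{eq:dare} has a unique positive definite solution. For $n$ sufficiently large, the feedback \eqref{eq:feedback} with $K_\omega=\Km+K_nS_n$ gives
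\begin{equation}\label{eq:decay}
\|w(t)\|\leq Me^{-(\omega+\epsilon)t}\|w(0)\|\qquad\forall\,w(0)\in X,\quad\forall\,t\geq0,
\end{equation}
for some $M,\epsilon>0$.
\end{proposition}
\end{framed}

\begin{proof}
We first show that $\Phi$ is compact. Let $u=\Km w(0)$. By \eqref{eq:qT} and \eqref{eq:cancel}, $q_l(T)=\beta_le^{-\beta_lT}Y_l$, which is bounded in $D(\Delta)$ by \eqref{eq:wp}. The same is true of $y(T)$, because $w(T)=\T(P)w(NP)$ and $\T$ is analytic. So $\Phi$ is compact, and hence $\|\Phi(I-S_n)\|\to0$.

By Theorem \ref{thm:null}, $\Phi+\Gamma(\Kn-\Km)=0$. So the input $u_0=(\Kn-\Km)x_0$ steers the $n$-th discrete system to zero in one step. By finite-dimensional LQR theory, $\Pi_n$ exists, is unique and satisfies $I\leq\Pi_n\leq(1+\|\Kn-\Km\|^2)I$. Moreover, $D_n=\Phi_n+\Gamma_nK_n$ satisfies
$$\Pi_n=I+K_n^*K_n+D_n^*\Pi_nD_n.$$
Hence $\|K_n\|\leq C$ and $\|D_n^k\|\leq C\varrho^k$, with $C$ and $\varrho\in(0,1)$ independent of $n$.

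The operator $\tilde D_n=(\Phi+\Gamma K_n)S_n$ satisfies $\tilde D_n^k=\tilde D_nD_n^{k-1}S_n$, so also $\|\tilde D_n^k\|\leq C\varrho^k$. Since $\Phi+\Gamma K_nS_n=\tilde D_n+\Phi(I-S_n)$, it follows that
$$\|(\Phi+\Gamma K_nS_n)^k\|\leq C\big(\varrho+C\|\Phi(I-S_n)\|\big)^k.$$
In closed loop, $e^{\omega kT}w(kT)=(\Phi+\Gamma K_nS_n)^kw(0)$. For large $n$ this proves \eqref{eq:decay} at the sampling times, and \eqref{eq:wp} extends it to all $t$.
\end{proof}

We can now state our first main result, which solves Problem \ref{prob1} for point actuators on periodic H\"older paths.

\begin{framed}
\begin{theorem}\label{thm:main1}
Let $d\geq2$, let Assumption \ref{as:point} hold and put $T=(N+1)P$. The following are equivalent.
\begin{enumerate}
\item[(i)] The covering condition \eqref{eq:cover} holds.
\item[(ii)] For every $w(0)\in X$ there is a $u\in L^2((0,T);\R^m)$ with $w(T)=0$.
\item[(iii)] For every $\omega>0$ there is a $K_\omega\in\Ls(X,L^2((0,T);\R^m))$ such that the feedback \eqref{eq:feedback} gives \eqref{eq:decay}.
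\item[(iv)] For some $\omega>\omega_0$, every $y^0\in H$ admits an input $u$ with $J_\omega(u,y^0)<\infty$.
\end{enumerate}
When they hold, one can take $K_\omega=\Km+K_nS_n$ with $n$ sufficiently large.
\end{theorem}
\end{framed}

\begin{proof}
By Theorem \ref{thm:null} and Proposition \ref{pr:lqr}, (i) implies (ii), (iii) and the last assertion. Clearly (iii) implies (iv). The hypothesis of Theorem \ref{thm:nec} follows from (iv), and it follows from (ii) by extending $u$ by zero. So each of (ii) and (iv) implies (i).
\end{proof}

\begin{remark}\label{rm:hilbert}
Condition \eqref{eq:cover} can always be met with $m=1$ and any $P>0$. Take a cube containing $\Omega$ and a $d$-dimensional Hilbert curve in it \cite{Mil,Sag}. For each $k$, this curve maps the $2^{dk}$ equal parts of its parameter interval onto the $2^{dk}$ dyadic subcubes of generation $k$, and consecutive subcubes are adjacent. It is therefore H\"older continuous with exponent $1/d$, and its occupation measure is a multiple of Lebesgue measure. Running it forward and then backward gives a periodic path. So one scalar input can bring \eqref{eq:pide}-\eqref{eq:bc} to rest in any prescribed time. The exponent $1/d$ is optimal, since for $\alpha>1/d$ the range of a path has Hausdorff dimension less than $d$.
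\end{remark}

\section{Optimal decay rate for paths of locally finite length}\label{sec6}

In this section we solve Problem \ref{prob2}. The upper bound in Section \ref{sec6.1} comes from a dimension count. In Section \ref{sec6.2} we match it by following the Hilbert curve at a finite resolution which improves with time.

\subsection{An upper bound for all shapes}\label{sec6.1}

\begin{framed}
\begin{proposition}\label{pr:upper}
For every $\sigma>0$ we have $\omega^*(\sigma)\leq\omega_0+\sigma/(d-1)$.
\end{proposition}
\end{framed}

\begin{proof}
Let $\omega$ and $b_1,\dots,b_m\in\As_\sigma$ have the property in Problem \ref{prob2}. The triples $(y^0,u,e^{\omega t}w)$ which solve the equation form a closed subspace of $H\times L^2\times L^2((0,\infty);X_*)$. By the open mapping theorem we can choose the input so that
\begin{equation}\label{eq:unif}
\|u\|_{L^2}+\|e^{\omega t}w\|_{L^2((0,\infty);X_*)}\leq C\|y^0\|.
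\end{equation}
Fix $\epsilon\in(0,\frac14)$ and use the notation of Section \ref{sec3.3}. For a large integer $n$ define $R$ by $R^{d-1-2\epsilon}=e^{\sigma n}$. Fix an integer $K\geq d$ such that $e^{(\omega_0+\epsilon)n}R^{2d-2K}\to0$ as $n\to\infty$, and an integer $K'$ with $\epsilon(K'-2K)\geq2K$. The constants below do not depend on $n$.

\smallskip\noindent{\bf Step 1.} We construct an initial state on which the actuators have almost no effect up to time $n$. Fix a nonzero $\chi\in C_c^\infty(\R^d)$. Let ${\cal G}$ be the span of at least $cR^d$ translates of $\chi(R\,\cdot)$ with disjoint supports in $\Omega$. For $g_0\in{\cal G}$ and integers $0\leq k<n$ put
$$G_{i,k}(x)=\int g_0(x+x')\dd b_{i,k}(x').$$
Let $\delta=R^{-1-\epsilon}$. The range of a path of length $\ell$ can be covered by at most $1+\ell/\delta$ balls of radius $\delta$. Cover each set $\gamma_i([k,k+1))$ in this way. The total number of balls is at most $C(n+e^{\sigma n}/\delta)\leq CR^{d-\epsilon}$.

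We require all derivatives of $G_{i,k}$ of order less than $K'$ to vanish at the centres of the corresponding balls. These are at most $CR^{d-\epsilon}$ linear conditions. So for large $n$ they have a nonzero solution $g_0\in{\cal G}$. Let $g=(-\Delta)^Kg_0$ and normalize $\|g\|=1$. By scaling and the disjointness of the supports, for every $r\geq0$,
\begin{equation}\label{eq:scale}
\|\nabla^rg_0\|\leq C_rR^{r-2K},\qquad\|\nabla^rg_0\|_{L^\infty}\leq C_rR^{d/2+r-2K}.
\end{equation}
For $t\in[k,k+1)$ and $r\leq2K$, Taylor's formula gives
$$|\nabla^rG_{i,k}(\gamma_i(t))|\leq C\delta^{K'-r}R^{d/2+K'-2K}\leq CR^{d/2-\epsilon(K'-2K)}\leq CR^{d/2-2K}.$$
For $0\leq r\leq K$ we have $L^rg=(-\Delta)^{K-r}g_0$, so by \eqref{eq:class} the same bound holds for $|\langle b_i(t),L^rg\rangle|$. Also $\|L^{K-d}g\|\leq CR^{2d-2K}$. Thus \eqref{eq:Mt} yields
\begin{equation}\label{eq:invisible}
|\langle b_i(t),M_tg\rangle|\leq Ce^{\epsilon t}R^{2d-2K}\qquad\forall\,t\in[0,n).
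\end{equation}
From \eqref{eq:scale} we also get $\|\nabla g\|\leq CR$ and $\|g-g^>\|\leq\lambda_J^K\|g_0\|\to0$.

\smallskip\noindent{\bf Step 2.} Take $y^0=g$. By \eqref{eq:unif} there is a $T\in[n-1,n]$ with $\|w(T)\|_{X_*}\leq Ce^{-\omega n}$. From \eqref{eq:modal} and Proposition \ref{pr:spec}(a),
$$g_j=e^{-\mu_jT}\zeta_j^\top w_j(T)-\int_0^Te^{-\mu_jt}f_j(t)\dd t\qquad\forall\,j\geq J.$$
Multiply by $g_j$ and sum over $j$. Using \eqref{eq:unif} and \eqref{eq:invisible} we obtain
\begin{align*}
\|g^>\|^2&\leq Ce^{(\omega_0+\epsilon)n}\|\nabla g\|\,\|w(T)\|_{X_*}+\sum_i\int_0^Te^{\omega_0t}|u_i(t)|\,|\langle b_i(t),M_tg\rangle|\dd t\\
&\leq CRe^{(\omega_0+\epsilon-\omega)n}+Ce^{(\omega_0+\epsilon)n}R^{2d-2K}.
\end{align*}
As $n\to\infty$, the left side tends to $1$ and the last term tends to $0$. Hence $\omega\leq\omega_0+\epsilon+\sigma/(d-1-2\epsilon)$. Now let $\epsilon\to0$.
\end{proof}

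\subsection{A single actuator of shrinking size}\label{sec6.2}

Let $m=1$ and let $\gamma$ be the path in Remark \ref{rm:hilbert}, with period $P=1/(N+2)$. Its weight $\theta$ can be taken constant while $\gamma(t)\in\Omega$. We use the operators $\Km$ and $\Kn$ for $T=(N+1)P$, and extend inputs by zero to $[0,1]$.

We call the open dyadic subcubes \emph{cells}, and $h$ denotes the side of a cell. Let $E_h$ be the orthogonal projection of $H$ onto the span of the indicator functions of the cells of side $h$ contained in $\Omega$. Poincar\'e's inequality on these cells and Hardy's inequality near $\partial\Omega$ give the first of the following estimates. The second follows by duality:
\begin{equation}\label{eq:Eh}
\|(I-E_h)g\|\leq Ch\|g\|_{H_0^1},\qquad\|(I-E_h)g\|_{H^{-1}}\leq Ch\|g\|.
\end{equation}
For $f=u\delta_\gamma$ define $E_hf$ by $\langle E_hf(t),g\rangle=u(t)(E_hg)(\gamma(t))$. This operation commutes with integration in time. If $D$ is the cell of side $h$ which $\gamma$ is traversing at time $t$, then for almost every $t$ we have $E_hf(t)=u(t)h^{-d}1_D$ when $D\subset\Omega$, and $E_hf(t)=0$ otherwise. So $E_hf$ is produced by one cubical actuator which steps from cell to cell. It travels a distance at most $Ch^{1-d}$ per unit time.

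Such an actuator cannot remove the part of the state which lies in
$$Z_h=\{(0,a_1,\dots,a_N)\in X\mid E_ha_l=0\text{ for all }l\}.$$
By \eqref{eq:Eh} this part is small in $X_*$. The next result shows that it can be pushed to a finer scale while it stays small in $L^2((0,1);X_*)$.

\begin{framed}
\begin{proposition}\label{pr:stage}
Let $0<\rho<1$ and let $h'\leq h$ be cell sizes. Let $w(0)=a+v$ with $a\in Z_h$ and $v\in X$. Put $u=\Km a+\Kn v$ and let $w$ solve \eqref{eq:sys} on $[0,1]$ with the source $E_{h'}(u\delta_\gamma)$. Then $w(1)=a'+v'$ with $a'\in Z_{h'}$ and
$$\|a'\|\leq e^{-\omega_0}\|a\|+C\|v\|,\qquad\|v'\|\leq Ch^\rho\big(\|a\|+\|v\|\big),$$
$$\|w\|_{L^2((0,1);X_*)}\leq C\big(h^\rho\|a\|+\|v\|\big).$$
The constant $C$ does not depend on $h$, $h'$, $a$ or $v$.
\end{proposition}
\end{framed}

\begin{proof}
All norms in time are taken over $(0,1)$, and we put $B=\|a\|+\|v\|$. Let $f^a$ and $f^v$ be the point sources with inputs $\Km a$ and $\Kn v$. The solution $w^v$ with initial state $v$ and source $f^v$ satisfies $\|w^v(t)\|\leq C\|v\|$ and $w^v(1)=0$. The difference $\tilde w=w-w^v=(\tilde y,\tilde q_1,\dots,\tilde q_N)$ has initial state $a$ and source
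\begin{equation}\label{eq:ftilde}
\tilde f=E_{h'}f^a-(I-E_{h'})f^v=(I-E_h)f^a-(I-E_{h'})(f^a+f^v)+E_hf^a.
\end{equation}

\noindent{\bf Step 1.} Let $F(t)=\int_0^tE_hf^a\dd s$. We claim that
\begin{equation}\label{eq:F}
\|F\|_{L^2(H)}\leq Ch^{d/2}\|a\|\leq Ch\|a\|.
\end{equation}
Let $D\subset\Omega$ be a cell of side $h$. During $[0,NP]$ it is traversed in $2N$ intervals of length $O(h^d)$. On each of them, the occupation measure of $\gamma$ is a fixed multiple of Lebesgue measure on $D$. So the integral of $\Km a$ over a part of such an interval is at most $Ch^{d/2}\|a\|_{L^2(D)}$ in modulus. The integral over the whole interval gains a factor $h^d$, because $\int_Da_l=0$ and the exponentials in \eqref{eq:Kmem} vary by $O(h^d)$.

Thus $\|F(t)\|_{L^2(D)}$ is at most $C\|a\|_{L^2(D)}$ during these intervals, and at most $Ch^d\|a\|_{L^2(D)}$ at all other times. Squaring, integrating and summing over $D$ gives \eqref{eq:F}.

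By \eqref{eq:intf}, \eqref{eq:Eh}, \eqref{eq:ftilde} and \eqref{eq:F}, the primitive $\int_0^t\tilde f\dd s$ has norm at most $ChB$ in $L^2(H^{-1})$. Now write
\begin{equation}\label{eq:qtilde}
\tilde q_l(t)=g_l(t)+\beta_l\int_0^te^{-\beta_l(t-s)}\tilde y(s)\dd s,\qquad g_l(t)=e^{-\beta_lt}a_l+\int_0^te^{-\beta_l(t-s)}\tilde f(s)\dd s.
\end{equation}
An integration by parts and \eqref{eq:Eh} give $\|g_l\|_{L^2(H^{-1})}\leq ChB$.

\smallskip\noindent{\bf Step 2.} Let $y^\flat$ solve $\dot y^\flat=\eta\Delta y^\flat+\tilde f$ with $y^\flat(0)=0$. We claim that $\|y^\flat\|_{L^2(H)}\leq Ch^\rho B$.

Let $g\in L^2(H)$ have finitely many modes and norm one. Let $z$ solve $-\dot z=\eta\Delta z+g$ with $z(1)=0$. Then $\int_0^1\langle y^\flat,g\rangle\dd t=\int_0^1\langle\tilde f,z\rangle\dd t$. By maximal regularity, $z$ is bounded in $H^1(H)\cap L^2(D(\Delta))$, and hence in $H^{1/2}(H_0^1)$. By \eqref{eq:Eh}, $(I-E_h)z$ is $O(h)$ in $H^{1/2}(H)$ and $O(1)$ in $H^1(H)$. By interpolation it is $O(h^\rho)$ in
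$$H^{1-\rho/2}((0,1);H)=L^2(\Omega;H^{1-\rho/2}(0,1))\subset L^2(\Omega;C[0,1]).$$
So $[(I-E_h)z]_{(0,1)}\leq Ch^\rho$ by \eqref{eq:trace}, and the same bound holds with $E_{h'}$. Hence the first two terms on the right of \eqref{eq:ftilde} contribute at most $Ch^\rho B$. The third contributes $-\int_0^1\langle F,\dot z\rangle\dd t$, which is $O(hB)$ by \eqref{eq:F}. This proves the claim.

\smallskip\noindent{\bf Step 3.} By \eqref{eq:sys} and \eqref{eq:qtilde}, the function $y^\sharp=\tilde y-y^\flat$ satisfies $y^\sharp(0)=0$ and
$$\dot y^\sharp=\eta\Delta y^\sharp+{\cal V}(y^\sharp+y^\flat)-\sum_lr_lg_l,\qquad({\cal V}y)(t)=\sum_lr_l\Big(y(t)-\beta_l\int_0^te^{-\beta_l(t-s)}y(s)\dd s\Big).$$
The energy estimate and Gronwall's lemma, applied first to finitely many modes, give $\|y^\sharp\|_{L^2(H)}\leq Ch^\rho B$. With \eqref{eq:qtilde} we get $\|\tilde w\|_{L^2(X_*)}\leq Ch^\rho B$, and the last estimate of the proposition follows. On $[1-P,1]$ we have $\tilde f=0$. So the energy estimate for $(t-1+P)\tilde y$ gives $\|\tilde y(1)\|\leq C\|\tilde w\|_{L^2(X_*)}$.

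Put $a'=(0,g_1(1),\dots,g_N(1))$ and $v'=\tilde w(1)-a'$. The bound on $v'$ follows from \eqref{eq:qtilde} and the bounds on $\tilde y$. By \eqref{eq:cancel} and the first form of $\tilde f$ in \eqref{eq:ftilde},
$$g_l(1)=e^{-\beta_l}(I-E_{h'})\Big(a_l-\int_0^1e^{\beta_ls}f^v(s)\dd s\Big).$$
So $a'\in Z_{h'}$, and the bound on $a'$ follows from $\beta_l\geq\omega_0$ and \eqref{eq:intf}.
\end{proof}

Our second main result is the solution of Problem \ref{prob2}.

\begin{framed}
\begin{theorem}\label{thm:main2}
Let $d\geq2$ and $\sigma>0$. Then
$$\omega^*(\sigma)=\omega_0+\frac\sigma{d-1}.$$
There is a single actuator in $\As_\sigma$, whose shapes are normalized indicator functions of cubes, for which every $y^0\in H$ admits an input satisfying \eqref{eq:statecost} for all $\omega<\omega^*(\sigma)$. This input is linear in $y^0$ and satisfies $\|u\|_{L^2(n,n+1)}\leq Ce^{-\omega_0n}\|y^0\|$. On the other hand, finitely many actuators of the form \eqref{eq:class} which move at bounded speed do not achieve any rate $\omega>\omega_0$ in the sense of Problem \ref{prob2}.
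\end{theorem}
\end{framed}

\begin{proof}
The upper bound is Proposition \ref{pr:upper}. It implies the last assertion, since an actuator of bounded speed belongs to $\As_\sigma$ for every $\sigma>0$.

For the lower bound, let $h_0$ be the side of the cube containing $\Omega$, and let $h_n$ be the largest cell size not exceeding $h_0e^{-\sigma n/(d-1)}$. Start with $a^0=0$ and $v^0=w(0)$. On $[n,n+1]$ apply Proposition \ref{pr:stage} with $h=h_n$ and $h'=h_{n+1}$ to $w(n)=a^n+v^n$, and obtain $w(n+1)=a^{n+1}+v^{n+1}$. We switch the input off while the current cell is not contained in $\Omega$. In this stage the actuator travels at most $Ch_{n+1}^{1-d}\leq Ce^{\sigma n}$, so it belongs to $\As_\sigma$. The construction is linear in $y^0$ and does not depend on $\rho$.

Fix $\rho\in(0,1)$ and put $x_n=e^{\omega_0n}\|a^n\|$ and $z_n=e^{\omega_0n}\|v^n\|$. For some $C_1\geq1$,
$$x_{n+1}\leq x_n+C_1z_n,\qquad z_{n+1}\leq C_1h_n^\rho(x_n+z_n).$$
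So $s_n=x_n+C_1z_n$ satisfies $s_{n+1}\leq(1+C_1^2h_n^\rho)s_n$. Since $\sum_nh_n^\rho<\infty$, we get $s_n\leq C\|y^0\|$, which gives the bound on $u$. Since $h_n\leq Ch_{n+1}$, we also get $z_n\leq Ch_n^\rho\|y^0\|$. Therefore
$$\|w\|_{L^2((n,n+1);X_*)}\leq Ch_n^\rho e^{-\omega_0n}\|y^0\|.$$
This proves \eqref{eq:statecost} for $\omega<\omega_0+\rho\sigma/(d-1)$, and $\rho<1$ was arbitrary.
\end{proof}

\begin{remark}
In Theorem \ref{thm:main2} the state decays faster than $e^{-\omega_0t}$, while the bound on the input has the rate $\omega_0$. This is unavoidable. By Theorem \ref{thm:nec}, with actuators given by functions, the state and the input cannot both decay at a rate $\omega>\omega_0$ for all $y^0$.
\end{remark}

\section{Examples}\label{sec7}

The first example shows that the time in Theorem \ref{thm:null} cannot be reduced in general. The second applies Theorem \ref{thm:main1} to a model of viscoelasticity.

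\subsection{Example 1: the minimal time on a square}

Let $\Omega=(0,1)^2$ and $m=1$, and let $\gamma$ be Moore's closed version of the Hilbert curve \cite{Sag}, with period $P$. Its occupation measure is $P$ times Lebesgue measure, so $U_T=L^2(0,T)$. Almost every $x\in\Omega$ is visited at exactly one time $\tau(x)\in[0,P)$. We claim that \emph{every $y^0\in H$ can be brought to rest at time $T$ if $T>NP$, and that this fails if $T<NP$.} So one sweep is needed for each exponential in the kernel.

Every interval $[0,T']$ fills a dyadic square, so the first statement follows from Theorem \ref{thm:null}. For the second we may assume $(N-1)P<T<NP$. Suppose that every $y^0$ can be steered to $w(T)=0$. By Douglas's lemma, this can be done with an input which is a bounded linear function of $y^0$. By \eqref{eq:wp}, the maps $y^0\mapsto Y_l$ are then compact.

The set $E=\{x\mid\tau(x)>T-(N-1)P\}$ has positive measure, and its points are visited only $N-1$ times before $T$. On $E$, the identity \eqref{eq:qT} reads
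$$y^0+\beta_lY_l+P\sum_{k=0}^{N-2}e^{\beta_l(\tau+kP)}u(\tau+kP)=0\qquad(1\leq l\leq N).$$
Choose a nonzero vector $(a_l)$ with $\sum_la_le^{\beta_lkP}=0$ for $0\leq k\leq N-2$. Multiply the $l$-th identity by $a_le^{-\beta_l\tau}$ and sum over $l$. The input drops out, and we find that multiplication by $\sum_la_le^{-\beta_l\tau(x)}$ is compact on $L^2(E)$. This is impossible, because a nontrivial real exponential sum has finitely many real zeros, so the multiplier is nonzero almost everywhere.

\subsection{Example 2: the structurally damped wave equation}

Under Assumption \ref{as:point}, consider
$$z_{tt}-\Delta z-\eta\Delta z_t=\sum_iu_i(t)\delta_{\gamma_i(t)}\quad\text{in }\Omega,\qquad z=0\quad\text{on }\partial\Omega.$$
The functions $y=z_t$ and $q_1=z_t-\eta\Delta z$ satisfy \eqref{eq:sys} with $N=1$ and $r_1=\beta_1=1/\eta$, which is the case $\kk=1$. The space $X$ corresponds to $(z,z_t)\in D(\Delta)\times L^2(\Omega)$. By Theorem \ref{thm:main1}, all such states can be brought to rest at time $2P$ by square integrable inputs if and only if \eqref{eq:cover} holds. This is a counterpart in dimension $d\geq2$ of the point control result in \cite{MRR}, and a counterpart with finitely many inputs of the result in \cite{CRZ}.

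\section{Conclusion}\label{sec8}

For a heat equation with memory in dimension $d\geq2$, whose kernel is a finite positive sum of exponentials, the limiting rate $\omega_0$ does not come from having finitely many inputs. It is governed by how finely the actuators visit the domain. Point actuators on periodic H\"older paths either cannot pass $\omega_0$ with finite LQR cost or make the equation null controllable, according to whether \eqref{eq:cover} fails or holds. On paths of length $O(e^{\sigma t})$, with inputs of finite energy, the possible gain in the decay rate of the state is exactly $\sigma/(d-1)$.

Several questions are not settled here. We have not treated the endpoint $\omega=\omega^*(\sigma)$, nor the time $T=NP$ in Example 1. The sufficiency of \eqref{eq:cover} uses periodicity, in particular to smooth the adjoint solution in the proof of Theorem \ref{thm:null}, and we do not know the right condition for non-periodic paths. Finally, Example 1 shows that the control time grows with $N$. This suggests that kernels with infinitely many relaxation times behave differently.

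\end{document}
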